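# SUMS OF POWERS OF TENSOR POLYNOMIALS AND HILBERT'S THREE CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric tensors of even order $t$ and dimension $n$ whose entries are real polynomials in $m$ variables. We ask when such a tensor is a sum of $t$-th tensor powers of vectors of rational functions, and how many powers are needed. Suppose that $t=2$, or $n\le2$, or $(n,t)=(3,4)$. We prove that a tensor polynomial with generically nonsingular symmetric flattening is such a sum if and only if it is one in the Laurent series field at every real prime divisor. In the same three cases, every such sum can be rewritten with a number of terms bounded in terms of $m,n,t$ alone. For every other pair $(n,t)$, both statements fail already for $m=1$. Thus these tensor versions of the theorems of Artin, Pfister and Becker hold exactly in the cases of Hilbert's theorem of 1888.

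**Keywords.** Sums of powers; Tensor polynomials; Positivstellensatz; Hilbert's 17th problem; Pythagoras numbers.

**2020 Mathematics Subject Classification.** 11E76, 12D15, 14P99, 15A69.

## 1. Introduction

Sums of squares are the basic certificates of polynomial optimization. In his work on bi-form optimization, Hu [10] introduced their higher order analogue, the *sums of powers* (s.o.p):

$$K(x)=\sum_{i=1}^r h_i(x)^t,\qquad h^t:=h\otimes\cdots\otimes h. \tag{1.1}$$

Here $t\ge 2$ is even, and $K$ is a symmetric tensor of order $t$ and dimension $n$ with entries in $\mathbb R[x_1,\dots,x_m]$. A representation (1.1) certifies that $K(x)$ lies in the dual cone $\mathscr P^*$ of the nonnegative forms, which consists of the real sums of powers [19].

Hu proved that $\|x\|_2^{2N}K(x)$ is an s.o.p of polynomial vectors for some $N$, provided that $K$ is homogeneous and $K(x)\in\operatorname{int}\mathscr P^*$ for all $x\ne0$ [10, Theorem 3.9]. He asked for conditions under which $K$, or a square multiple of $K$, has a representation (1.1).

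In this paper, the $h_i$ have entries in $F=\mathbb R(x_1,\dots,x_m)$. Equivalently, $f^tK$ is to be an s.o.p of polynomial vectors for some polynomial $f\neq0$. We allow $K(x)$ to meet the boundary of $\mathscr P^*$, and we consider two problems: (**QI**) characterize the $K$ that have a representation, and (**QII**) bound $r$ independently of the degree of $K$. Two special cases are classical.

- When $t=2$, (**QI**) is Hilbert's 17th problem, solved by Artin [1] for scalars and by Gondard and Ribenboim [7] for matrices. Pfister's theorem [17] answers (**QII**).
- When $n=1$, Becker [3] proved that $K$ is a sum of $t$-th powers if and only if it is nonnegative and its value under every real valuation is divisible by $t$. He also answered (**QII**).

Denominators are needed in (**QII**) even for $n=1$, see [11, 12]. Local-global principles are also known for the weak isotropy of quadratic forms (Bröcker and Prestel, see [18]) and of diagonal forms [2]. These results concern objects that can be diagonalized, and general tensors of order $t\ge4$ cannot be. We know of no earlier solution of either problem with $n\ge2$ and $t\ge4$.

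For a form $p$ of degree $t$, let $\langle p,\cdot\rangle$ be the linear functional with $\langle p,h^t\rangle=p(h)$. The *symmetric flattening* of a tensor $T$ is the quadratic form $q\mapsto\langle q^2,T\rangle$ on forms of degree $t/2$. We call $T$ *nondegenerate* if this quadratic form is nonsingular. For $K$, this only says that a certain determinant is not the zero polynomial.

A *real prime divisor* is a discrete valuation of $F$ over $\mathbb R$ whose residue field $k$ is formally real of transcendence degree $m-1$. The completion of $F$ there is a Laurent series field $k((\tau))$. Finally, $(n,t)$ is a *Hilbert case* if

$$t=2,\qquad\text{or}\qquad n\le2,\qquad\text{or}\qquad (n,t)=(3,4).$$

These are the cases in which all nonnegative forms are sums of squares [8]. Our results are the following.

- In the Hilbert cases, every s.o.p over $F$ has a representation with at most $C(m,n,t)$ terms (Theorem 3.5). The constant comes from a compactness argument and is not explicit.
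- In the Hilbert cases, a nondegenerate $K$ is an s.o.p over $F$ if and only if it is an s.o.p over the completion at every real prime divisor (Theorem 4.3).
- Outside the Hilbert cases, both statements fail for $m=1$, even if an arbitrary nonzero multiplier is allowed (Propositions 5.1 and 5.2).

For all $(n,t)$, we also prove a local-global principle for representations whose terms span the tensor space, using all real valuations of rank one (Theorem 4.1).

Section 2 collects the tools. Problem (**QII**) is treated in Section 3 and problem (**QI**) in Section 4. Section 5 contains the counterexamples, and Section 6 lists some remaining questions.

## 2. Preliminaries

A *real field* will mean a formally real field containing $\mathbb R$. Transcendence degrees are taken over $\mathbb R$, and valuations are trivial on $\mathbb R$. A valuation is *real* if its residue field is real.

The orderings of a real field form a compact space, in which each inequality between field elements defines an open and closed set [18]. Under a given ordering, Euclidean norms are taken in the real closure.

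### 2.1. Power maps.

A *power map* $\Phi$ is one of

$$V_{n,t}(h)=h^t\quad(h\in F^n),\qquad \Psi_{e,s}(u,h)=u^eh^s\quad(u\in F,\ h\in F^2),$$

where $e$ is even and divides $s$. For $V_{n,t}$ we put $e=t$. Thus $\Phi$ is homogeneous of a degree $D$ divisible by $e$, and its set of values is stable under multiplication by $e$-th powers.

Let $\Sigma(F)$ be the set of finite sums of values of $\Phi$ over $F$. The *length* of an element of $\Sigma(F)$ is the least number of terms needed, and $g_\Phi(F)$ is the supremum of the lengths. For $\Phi=V_{1,e}$, this is the Pythagoras number $p_e(F)$.

**Theorem 2.1** (Becker [3], Pfister [17]). *Let $F$ be a real field and let $e$ be even. An element that lies between two fixed positive real numbers under every ordering is a sum of $e$-th powers. The number $p_e(F)$ is bounded in terms of $e$ and $p_2(F)$. If $F$ has transcendence degree at most $m$, then $p_2(F)\le2^m$.*

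We identify the target of $\Phi$ with $F^N$ by a basis consisting of real values of $\Phi$, and put $E=(1,\dots,1)$. Theorem 2.1 gives

$$\|T-E\|\le\tfrac12\ \text{ under every ordering}\ \Longrightarrow\ T\in\Sigma(F),\text{ with length at most }Np_e(F). \tag{2.1}$$

**Lemma 2.2.** *Let $F$ be real and $R_1,\dots,R_r\in F^N$. There are sums of $e$-th powers $\omega_j\in F$ such that $\sum\omega_j=1$ and $\|\sum\omega_jR_j\|\le2\min_j\|R_j\|$ under every ordering.*

*Proof.* We may assume that all $R_j\ne0$. Put $\omega_j=\|R_j\|^{-2eM}/\sum_l\|R_l\|^{-2eM}$. This is a sum of $e$-th powers, because $\sigma^{-1}=\sigma^{e-1}/\sigma^e$.

Fix an ordering and let $\rho=\min\|R_j\|$. The terms with $\|R_j\|\le3\rho/2$ contribute at most $3\rho/2$ to $\sum\omega_j\|R_j\|$. The others contribute at most $r\rho(2/3)^{2eM-1}$, which is at most $\rho/2$ for large $M$. □

### 2.2. Regular sums.

We call $T\in\Sigma(F)$ *regular* if it has a representation whose terms span $F^N$.

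**Lemma 2.3.** *Over a real field $F$, the following are equivalent:*

(i) *$T$ is regular;*

(ii) *$T=\sum\Phi(y_i)$, where the images of the Jacobians $\Phi'(y_i)$ span $F^N$;*

(iii) *$T-\delta^eE\in\Sigma(F)$ for some nonzero $\delta\in F$.*

*Proof.* Euler's identity gives (i)⇒(ii), and (iii)⇒(i) is clear. Assume (ii), and choose $z_i$ with $\sum\Phi'(y_i)z_i=E$. There is a polynomial $R(\varepsilon)=\sum R_j\varepsilon^j$ such that

$$T-\tfrac\varepsilon2E=\sum\Phi(y_i-\varepsilon z_i)+\tfrac\varepsilon2\big(E+\varepsilon R(\varepsilon)\big).$$

Take $\varepsilon=M^{-1}(1+\sum\|R_j\|^2)^{-e}$ with $M$ a large integer. Then $\varepsilon/2$ is an $e$-th power, and (2.1) applies to the last bracket. □

Over a real field, $\sum h_i^t$ is nondegenerate if and only if no nonzero form of degree $t/2$ vanishes at all the $h_i$.

**Lemma 2.4.** *In the Hilbert cases, every nondegenerate s.o.p over a real field is regular.*

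*Proof.* Let $T=\sum h_i^t$ with all $h_i\ne0$. By Lemma 2.3, we may assume that a nonzero form $p$ of degree $t$ is singular at all the $h_i$. This is impossible for $n=1$. For $t=2$, a nonzero linear form would vanish at the $h_i$. For $n=2$, the $h_i$ would have at most $t/2$ directions. Both contradict nondegeneracy.

Let $(n,t)=(3,4)$. The $h_i$ lie on no conic, so they give at least six projective points. The singular points of a nonreduced quartic lie on a conic. A reduced quartic has at most six singular points, with equality only for four lines in general position. Hence the $h_i$ are the six vertices of such a configuration.

The four lines join points over $F$, so they are defined over $F$. After a linear change of coordinates, $T=\sum_{j=1}^6\sigma_jv_j^4$, where $v_j\in\mathbb R^3$ and the $\sigma_j$ are nonzero sums of fourth powers. The real tensor $T_0=\sum v_j^4$ has positive definite flattening. By Hilbert's theorem [8], it lies in $\operatorname{int}\mathscr P^*$, so it is regular.

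Put $\delta=(2+2\sum\sigma_j^{-1})^{-1}$. By Theorem 2.1, each $\sigma_j-\delta^4=\sigma_j(1-\delta^4/\sigma_j)$ is a sum of fourth powers. Thus $T-\delta^4T_0$ is an s.o.p, and $T$ is regular. □

### 2.3. Valued fields.

A valued field is *maximal* if it has no proper immediate extension. Nonzero elements $\zeta_j$ of a valued extension of $L$ are *separated* over $L$ if $v(\sum\lambda_j\zeta_j)=\min v(\lambda_j\zeta_j)$ for all $\lambda_j\in L$. We use the following known results.

**Theorem 2.5.**

(i) (Baur, see [4, Theorem 4.1]) *If $L$ is maximal, then every finite dimensional $L$-subspace of a valued extension has a separated basis.*

(ii) (Ax–Kochen–Ershov, see [13, Theorem 1.4]) *Let $L\subset L'$ be Henselian valued fields of residue characteristic zero. If the residue field and the value group of $L$ are existentially closed in those of $L'$, then $L$ is existentially closed in $L'$. The same holds for elementary extensions.*

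(iii) (See [5].) *An $\aleph_1$-saturated valued field has a cross-section, that is, a homomorphism $\gamma\mapsto\tau^\gamma$ from its value group to its multiplicative group with $v(\tau^\gamma)=\gamma$.*

## 3. The Number of Powers in the Hilbert Cases

Fix $t$, and let $g(F)$ be the maximum of $p_2(F),p_4(F),p_t(F)$ and of $g_\Phi(F)$ for

$$\Phi\in\{\Psi_{t,t},\ \Psi_{4,4},\ \Psi_{4,8},\ V_{3,4}\}.$$

Note that $\Psi_{t,t}$ and $V_{2,t}$ have the same values. We bound $g(F)$ by induction on the transcendence degree. The map $\Psi_{4,8}$ enters through the following observation.

**Lemma 3.1.** *If the vectors $h_i\in F^3$ lie on a conic, then $\sum h_i^4$ has length at most $\max\{2g_{\Psi_{4,4}}(F),g_{\Psi_{4,8}}(F)\}$.*

*Proof.* The $F$-points of a singular conic lie on two lines over $F$. A smooth conic with an $F$-point is $ac=b^2$ in suitable coordinates, and the solutions of this equation are the vectors $u(y_1^2,y_1y_2,y_2^2)$. □

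### 3.1. Henselian fields.

The idea is to shorten a long sum over the residue field, and to absorb the error by moving a few of the other terms. The difficulty is that the terms may occur at arbitrarily many different scales.

Let $L$ be a maximal valued field with a cross-section. Write $O$ for its valuation ring, $\mathfrak m$ for the maximal ideal, $\Gamma$ for the value group, and $k$ for the residue field, which we assume to be real. For $f\ne0$, let $\operatorname{lc}(f)$ be the residue of $\tau^{-v(f)}f$.

Fix a nonprincipal ultrafilter $\mathscr U$ on $\mathbb N$. The words "almost all" refer to $\mathscr U$, and a sequence in $L$ is viewed as an element of the ultrapower $L^{\mathscr U}$. The group $\Gamma^{\mathscr U}/\Gamma$ is torsion free, so its group ring over $k^{\mathscr U}$ has a fraction field $\Omega$. The field $k$ is algebraically closed in $k^{\mathscr U}$, and hence in $\Omega$. For $0\ne\zeta\in L^{\mathscr U}$, put

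$$\tilde\zeta=\operatorname{lc}(\zeta)\cdot[v(\zeta)+\Gamma]\in\Omega .$$

This map is multiplicative.

Consider a sum $\zeta=\sum\lambda_j\zeta_j$ with $\lambda_j\in L$, and let $J$ index its terms of least valuation. If these terms cancel, then $\sum_{j\in J}\operatorname{lc}(\lambda_j)\tilde\zeta_j=0$. Otherwise this expression equals $\tilde\zeta$.

Conversely, a $k$-linear relation among the $\tilde\zeta_j$ splits according to the classes $v(\zeta_j)+\Gamma$, and each part lifts to a cancellation. Thus separated elements have $k$-linearly independent images. In particular, the ratio of two such images is transcendental over $k$.

**Lemma 3.2.** *Let $\Phi:L^3\to L^N$ be a power map, written in a basis of $L^N$ indexed by a set $A\subset\mathbb Z_{\ge0}^3$. Let $y_i\in L^3$ and $\eta_i\in(L^\times)^3$ be sequences, and write $\eta=(\eta_i)_i$. Put*

$$\gamma_{i\mu}=v(\eta_i^\mu),\qquad [T]_i=(\tau^{-\gamma_{i\mu}}T_\mu)_{\mu\in A}.$$

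*Let $\mathscr V\subset k^N$ be a set such that every sum of its elements is a sum of at most $G'$ of its elements. Assume (a) and (b) for almost all $i$, and assume (c).*

(a) *There is a map $y_i(\cdot):\mathfrak m^3\to L^3$ with $y_i(0)=y_i$ such that the entry $\mu$ of $[\Phi(y_i(\xi))]_i$ is given by an element of $O[\xi,(1+\xi_1)^{-1}]$ with residue $\operatorname{lc}(\eta_i^\mu)(1+\xi)^\mu$.*

(b) *The residue of $[\Phi(y_i)]_i$ lies in $\mathscr V$, and every element of $\mathscr V$ is the residue of $[\Phi(y)]_i$ for some $y\in L^3$.*

(c) *No nonzero polynomial over $k$ with exponents in $A$ has zero gradient at $\tilde\eta$.*

*Then there is a finite set $I$ such that $\sum_{i\in I}\Phi(y_i)$ has length less than $|I|$.*

*Proof.* Let $D_i=(\mu_j\operatorname{lc}(\eta_i^\mu))_{\mu,j}$ be the residue of the Jacobian at $0$ in (a). Write $\mu\sim\nu$ if $v(\eta^\mu)-v(\eta^\nu)\in\Gamma$. Let $\lambda\in k^N$ be a nonzero row vector supported in one equivalence class. Applying (c) to $\sum\lambda_\mu X^\mu$ shows that $\lambda D_i\ne0$ for almost all $i$.

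*Choice of the indices.* Put $C=2^N(N+1)$. We choose a set $I$ of $NC+2^NG'+1$ indices satisfying (a), (b) and the following two conditions.

1. If $\mu\not\sim\nu$, then the elements $\gamma_{i\mu}-\gamma_{i\nu}$, $i\in I$, are distinct.
2. No nonzero $\lambda$ supported in one class annihilates $D_i$ for $N$ indices $i\in I$.

The indices are chosen one at a time. Almost every new index preserves the first condition. For the second, consider each class and each subset of the indices already chosen. If some nonzero $\lambda$ supported in that class annihilates the corresponding matrices, fix one such $\lambda$ and require $\lambda D_i\ne0$ for the new index. These finitely many requirements hold for almost all $i$. They force the dimension of each annihilator to drop at every step until it is zero.

*Choice of the scales.* Take disjoint sets $I_\mu\subset I$ of size $C$ that minimize $\sum_\mu\sum_{i\in I_\mu}\gamma_{i\mu}$, and put $I_0=\bigcup I_\mu$. Duality for the assignment problem gives $\beta_\mu\in\Gamma$ and $0\le\varepsilon_i\in\Gamma$, with $\varepsilon_i=0$ for $i\notin I_0$, such that

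$$\varepsilon_i+\gamma_{i\mu}\ge\beta_\mu\quad(i\in I,\ \mu\in A),\qquad\text{with equality for }i\in I_\mu. \tag{3.1}$$

This duality is valid in every ordered abelian group, since the Hungarian method [15] only adds, subtracts and compares.

Let $J_i$ be the set of $\mu$ for which (3.1) is an equality, and let $P_J$ denote the coordinate projection onto $J$. Put $[T]=(\tau^{-\beta_\mu}T_\mu)_\mu$. Then

$$[T]=\tau^{-\varepsilon_i}\Delta_i[T]_i,$$

where $\Delta_i$ is a diagonal matrix over $O$ with residue $P_{J_i}$.

*Absorption of errors.* Consider

$$\Theta\big((\xi^{(i)})_{i\in I_0}\big)=\sum_{i\in I_0}\big[\Phi(y_i(\tau^{\varepsilon_i}\xi^{(i)}))-\Phi(y_i)\big].$$

By (a), the entries of $\Theta$ are quotients of polynomials over $O$ whose denominators have constant term $1$. Moreover, $\Theta(0)=0$, and the Jacobian at $0$ has residue $(P_{J_i}D_i)_{i\in I_0}$.

We claim that this matrix has rank $N$. Suppose that $\lambda$ annihilates it and $\lambda_\mu\ne0$. Some $N+1$ indices in $I_\mu$ have the same set $J_i=J$, and $\mu\in J$. For $\nu\in J$ we have $\gamma_{i\mu}-\gamma_{i\nu}=\beta_\mu-\beta_\nu$ at all these indices, so $\nu\sim\mu$ by condition 1. Then $\lambda P_J$ violates condition 2.

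By Hensel's lemma, $\Theta$ therefore takes every value in $\mathfrak m^N$ at arguments in $\mathfrak m$.

*Shortening.* Some $G'+1$ indices in $I\setminus I_0$ have the same set $J_i=J$. Let $S$ be the sum of their terms $\Phi(y_i)$. The residue of $[S]$ is the image under $P_J$ of a sum of elements of $\mathscr V$, hence of a sum of at most $G'$ such elements. Lift these by (b), using any one of the $G'+1$ indices. This gives a sum $S'$ of at most $G'$ values with $[S-S']\in\mathfrak m^N$.

Now replace $S$ by $S'$, and move the terms indexed by $I_0$ so that $\Theta=[S-S']$. The total is unchanged and has fewer terms. □

**Proposition 3.3.** *For every $G$ there is a $B$ such that $g(L)\le B$ for every Henselian valued field $L$ whose residue field $k$ is real and satisfies $g(k)\le G$.*

*Proof.* Divide a nonzero sum of $e$-th powers in $L$ by a term of least valuation. The residue is a nonzero sum of $e$-th powers, so Hensel's lemma gives $p_e(L)\le p_e(k)$. We treat the three binary maps next, and $V_{3,4}$ last.

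Suppose that there is no bound for $\Phi$. Then there are fields as in the statement with arbitrarily long sums of which no subsum can be shortened. A nonprincipal ultraproduct gives one such field $L$, together with an infinite sequence $y_i$ such that no finite subsum of $\sum\Phi(y_i)$ can be shortened. Here we use that $g(k)\le G$ is a first order condition.

This field has a cross-section by Theorem 2.5(iii). Its maximal immediate extensions are elementary by Theorem 2.5(ii), so we may assume that $L$ is maximal. We derive a contradiction in each case.

**Binary maps.** Let $\Phi=\Psi_{e,s}$ and $y_i=(u_i,h_i)$. If almost all $h_i$ are proportional, the bound on $p_e(L)$ shortens a subsum. Otherwise, by Theorem 2.5(i), we can choose linear coordinates in which $(h_i)_i=(a,b)$ is separated.

Take $\eta=(u,a,b)$, the monomial basis, and $\mathscr V=\Phi(k^3)$. Let $y_i(\xi)$ multiply the $j$-th coordinate of $y_i$ by $1+\xi_j$. Then (a) is clear. For (b), lift a point of $k^3$ to $O^3$ and multiply its coordinates by $\tau^{v(u_i)},\tau^{v(a_i)},\tau^{v(b_i)}$.

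A polynomial in (c) has the form $X_1^eq(X_2,X_3)$ with $q$ a nonzero binary form. Its first partial derivative is nonzero at $\tilde\eta$, because $\tilde b/\tilde a$ is transcendental. So Lemma 3.2 gives a contradiction.

**Ternary quartics.** If almost all $y_i$ lie on one conic, Lemma 3.1 and the binary case shorten a subsum. Assume that they do not, and choose coordinates in which $(y_i)_i=(a,b,c)$ is separated.

The forms over $k$ that vanish at $(\tilde a,\tilde b,\tilde c)$ generate a prime ideal. Its height is at most one, since $\tilde b/\tilde a$ is transcendental. It is therefore generated by one form $f$, which is zero or irreducible of degree at least two.

*Case 1: $f=0$ or $\deg f\ge3$.* Take $\eta=(a,b,c)$ and $\mathscr V=\Phi(k^3)$. Conditions (a) and (b) hold as before. If a quartic has zero gradient at $\tilde\eta$, then $f$ divides it and all its partial derivatives. It is then a multiple of $f^2$, hence zero. So (c) holds, and Lemma 3.2 gives a contradiction.

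*Case 2: $\deg f=2$.* The form $f$ has rank three. Otherwise a ratio of two independent linear forms in $\tilde a,\tilde b,\tilde c$ would be algebraic over $k$.

The quadratic monomials in $\tilde a,\tilde b,\tilde c$ span a $k$-space $Q$ of dimension five, while those in $a,b,c$ span an $L$-space of dimension six. A separated basis of the latter contains an element $z=q(a,b,c)$ with

$$\tilde z\notin Q. \tag{3.2}$$

The terms of least valuation in $q(a,b,c)$ must cancel, and their leading coefficients give a nonzero multiple of $f$. In particular, the monomials of $f$, evaluated at $(a,b,c)$, have the same valuation modulo $\Gamma$.

We now normalize $q$. Since $f$ has rank three and $\Gamma^{\mathscr U}/\Gamma$ is torsion free, there are two possibilities.

- The valuations of $a,b,c$ agree modulo $\Gamma$. Rescale so that they are equal. Then $f$ vanishes at $(\operatorname{lc}a_i,\operatorname{lc}b_i,\operatorname{lc}c_i)$ for almost all $i$, so it is isotropic over $k$. A substitution in $GL_3(O)$ makes it proportional to $X_1X_3-X_2^2$.
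- The three valuations are distinct modulo $\Gamma$. After a permutation, $f$ is a combination of $X_1X_3$ and $X_2^2$.

In both situations, after rescaling $a$ and $q$, we have $v(ac)=v(b^2)$, and $q$ is $ac-b^2$ plus terms of greater valuation.

Complete the square in $b$. What remains is $uac+\alpha a^2+\alpha'c^2$, where $u\in1+\mathfrak m$ and the last two terms have valuation greater than $v(ac)$. Thus $\alpha\alpha'\in\mathfrak m$, and Hensel's lemma gives $u'\in1+\mathfrak m$ with $u'+\alpha\alpha'/u'=u$. The remainder factors as

$$u'(a+\alpha'c/u')(c+\alpha a/u').$$

So, after changing $a,b,c,z$ by terms of greater valuation, we have

$$z=ac-b^2,\qquad v(z)>v(b^2).$$

These substitutions preserve (3.2) and the linear independence of $\tilde a,\tilde b,\tilde c$.

Put $\theta=b/a$ and $\eta=(a,\theta,z)$, so that $b=a\theta$ and $c=a\theta^2+z/a$. Give $z$ degree two. The monomials in $a,b,c,z$ of degree four that are at most linear in $b$ form a basis of the quartics. We use them as the coordinates of $\Phi$, indexed by their leading terms

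$$a^4\theta^j\ (0\le j\le8),\qquad a^2\theta^jz\ (0\le j\le4),\qquad z^2 .$$

Let $y_i(\xi)$ multiply the three entries of $\eta_i$ by $1+\xi_1,1+\xi_2,1+\xi_3$. Then (a) follows from $v(z)>v(b^2)$.

For (c), consider $X_1^4P_8(X_2)+X_1^2P_4(X_2)X_3+\kappa X_3^2$ with $\deg P_j\le j$, and suppose that its gradient vanishes at $\tilde\eta$. The third partial derivative gives $\tilde a^2P_4(\tilde\theta)+2\kappa\tilde z=0$. By (3.2) and the transcendence of $\tilde\theta$, we get $\kappa=0$ and $P_4=0$. The first partial derivative then gives $P_8=0$.

Let $\mathscr V$ consist of the vectors of basis monomials at the points $(\bar a,\bar b,\bar c,\bar z)\in k^4$ with $\bar a\bar c=\bar b^2$ and $(\bar a,\bar b,\bar c)\neq0$. After scaling the four variables by the valuations of $a_i,b_i,c_i,z_i$, their relation becomes $X_1X_3-X_2^2=\pi_iX_4$ with $\pi_i\in\mathfrak m$. One of $\bar a,\bar c$ is nonzero. We can therefore lift three coordinates and solve for $X_3$ or $X_1$. This proves (b).

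It remains to bound the lengths of sums in $\mathscr V$. Up to repeated entries, its elements are $(w\otimes w,\bar zw,\bar z^2)$, where $w=(\bar a^2,\bar a\bar b,\bar a\bar c,\bar b\bar c,\bar c^2)$. Take a nonempty sum given by pairs $(w_l,z_l)$.

By the bound for $\Psi_{4,8}$ over $k$, we have $\sum w_l\otimes w_l=\sum w_j'\otimes w_j'$, with between $1$ and $G$ nonzero vectors $w_j'$ of the same shape. Since $k$ is real, orthogonal projection gives a linear form $\ell$ with $\sum(z_l-\ell(w_l))w_l=0$. The pairs $(w_j',\ell(w_j'))$ then reproduce the sum, except that its last entry lacks

$$\sum_l(z_l-\ell(w_l))^2=s_1^2+\dots+s_G^2 .$$

To supply this, replace the first pair by the $2G$ pairs

$$\Big(\frac{w_1'}{\sqrt{2G}},\ \frac{\ell(w_1')}{\sqrt{2G}}\pm\frac{s_j}{\sqrt2}\Big),\qquad 1\le j\le G.$$

These pairs are admissible because $\mathbb R\subset k$. Thus $G'=3G$ suffices, and Lemma 3.2 gives the final contradiction. □

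### 3.2. Fields of finite transcendence degree.

We use two facts on a compact metric space, see [6]. If it is a countable union of closed subsets of covering dimension at most $d$, then its dimension is at most $d$. If its dimension is at most $d$, then every open cover has a finite refinement consisting of $d+1$ families of pairwise disjoint sets (Ostrand's theorem). These sets may be taken all open or all closed.

**Proposition 3.4.** *Let $F$ be real of transcendence degree at most $m$, where $m\ge1$, and let $\Phi$ be a power map. Suppose that $g_\Phi(L)\le B$ for every complete valued field $L$ of rank one whose residue field is real of transcendence degree less than $m$. Then every regular $T$ over $F$ has length at most $p_e(F)(mB+N^2+2N)$.*

*Proof.* By Lemma 2.3, $T=T'+4\delta E$, where $T'=\sum\Phi(y_i)$ and $\delta$ is a nonzero $e$-th power. Multiplying by $(1+\sum\|y_i\|^2)^{-D}$, we may assume that $\|y_i\|\le1$ under every ordering.

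We will construct $S_1,\dots,S_m\in\Sigma(F)$ of length at most $B$, and $S_0$ of length at most $N(N+1)$, such that

$$\min_{0\le\nu\le m}\|T'-S_\nu\|\le\delta\quad\text{under every ordering}. \tag{3.3}$$

Lemma 2.2 then gives $S=\sum\omega_\nu S_\nu$ with $\|T'-S\|\le2\delta$. Applying (2.1) to $(T-S)/(4\delta)$ yields the stated bound.

*Step 1: local approximations.* Let $Y$ be the compact set of orderings under which $\delta$ is infinitesimal. If $Y$ is empty, put $S_1=\dots=S_m=0$ and go to Step 3. For $\alpha\in Y$, define

$$w_\alpha(f)=\sup\{r\in\mathbb Q:|f|\le\delta^r\text{ under }\alpha\}\in[-\infty,\infty].$$

For a vector, take the minimum over its entries. For fixed $f$, this is a continuous function of $\alpha$.

The set $\{w_\alpha>-\infty\}$ is a convex valuation ring, with maximal ideal $\{w_\alpha=\infty\}$. On its residue field, $w_\alpha$ induces a real valuation of rank one with $w_\alpha(\delta)=1$. By Abhyankar's inequality, this valuation has rational rank at most $m$, and its residue field has transcendence degree less than $m$.

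In the completion, the image of $T'$ is a sum of $B$ values. Approximating and lifting gives vectors $z_j$ over $F$ with

$$w_\alpha(z_j)>-\infty,\qquad w_\alpha\Big(T'-\sum_{j\le B}\Phi(z_j)\Big)>1.$$

Replace $z_j$ by $z_j/(1+\delta^{2M}\|z_j\|^2)$ with $M$ large. The inequality persists, and now $\|z_j\|\le\delta^{-M}$ under every ordering.

By compactness, there are finitely many sums $S^{(l)}=\sum_{j\le B}\Phi(z_j^{(l)})$, $1\le l\le r$, such that each $\alpha\in Y$ satisfies $w_\alpha(T'-S^{(l)})>1$ for some $l$. All the $w_\alpha(z_j^{(l)})$ have a common finite lower bound on $Y$.

*Step 2: reduction from $r$ sums to $m$ sums.* Put $f_l=\|T'-S^{(l)}\|^2+\delta^4$, and define a continuous map

$$W:Y\to\mathbb R^r,\qquad W(\alpha)=(w_\alpha(f_l))_l .$$

The coordinates of $W(\alpha)$, together with $1$, span a $\mathbb Q$-space of dimension at most $m$. Thus the compact set $W(Y)$ lies in a countable union of affine subspaces of dimension at most $m-1$. Its dimension is therefore at most $m-1$.

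It is covered by the open sets $\{s:s_l>2\}$. Refine this cover to $m$ finite families of pairwise disjoint compact sets $A$, where $A\subset\{s_{l(A)}>2\}$.

Fix one family and a member $A$, and let $A'$ be the union of the other members. Cover $A$ by finitely many rational open boxes whose closures miss $A'$. For such a box $Q=\prod_l(a_l/b,a_l'/b)$, with integers $a_l,a_l'$ and $b>0$, put

$$f_Q=\sum_l\Big((f_l^b/\delta^{a_l})^2+(\delta^{a_l'}/f_l^b)^2\Big).$$

Then $w_\alpha(f_Q)$ is positive if $W(\alpha)\in Q$, and negative if $W(\alpha)\notin\overline Q$. Hence $f_A=(\sum_Qf_Q^{-1})^{-1}$ has $w_\alpha(f_A)=\max_Qw_\alpha(f_Q)$ positive on $W^{-1}(A)$ and negative on $W^{-1}(A')$.

Put $\psi_A=(1+f_A^{M'})^{-1}$. As $M'\to\infty$, we have $w_\alpha(1-\psi_A)\to\infty$ uniformly on $W^{-1}(A)$, and $w_\alpha(\psi_A)\to\infty$ uniformly on $W^{-1}(A')$. For the $\nu$-th family, define

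$$S_\nu=\sum_{j\le B}\Phi\Big(\sum_A\psi_Az_j^{(l(A))}\Big).$$

For large $M'$, the lower bound from Step 1 gives $w_\alpha(S_\nu-S^{(l(A))})>1$ on $W^{-1}(A)$. So under every ordering in $Y$, some $\nu\in\{1,\dots,m\}$ satisfies $\|T'-S_\nu\|<\delta$.

*Step 3: the remaining orderings.* The orderings under which $\|T'-S_\nu\|\ge\delta$ for all $\nu\ge1$ form a compact set disjoint from $Y$. On this set, $\delta>\varepsilon$ for some real $\varepsilon>0$.

The standard parts of $T'$ under all orderings form a compact set $Z\subset\Sigma(\mathbb R)\subset\mathbb R^N$. Cover $Z$ by $N+1$ finite families of pairwise disjoint open sets $U$ of diameter less than $\varepsilon/3$. Take a subordinate partition of unity $\chi_U$. By Carathéodory's theorem, a chosen point of $U$ is a sum $\sum_{j\le N}\Phi(y_{U,j})$.

For each family and each $j$, form the continuous vector function $\sum_U\chi_U^{1/D}y_{U,j}$. At any $s\in Z$, the images under $\Phi$ of these $N(N+1)$ functions have a sum within $\varepsilon/3$ of $s$. Approximate the functions uniformly by polynomials, and substitute $T'$ for $s$. This gives $S_0$ with $\|T'-S_0\|<\varepsilon$ under every ordering, and (3.3) follows. □

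**Theorem 3.5.** *Let $(n,t)$ be a Hilbert case. For every $m$ there is a constant $C(m,n,t)$ such that, over any real field of transcendence degree at most $m$, every s.o.p of order $t$ and dimension $n$ has length at most $C(m,n,t)$.*

*Proof.* For $t=2$, diagonalization gives the bound $np_2(F)\le n2^m$. For the other cases, we bound $g(F)$ by induction on $m$. If $m=0$, then $F=\mathbb R$ and Carathéodory's theorem applies.

Let $m\ge1$. Theorem 2.1 bounds the Pythagoras numbers. The induction hypothesis and Propositions 3.3 and 3.4 bound the lengths of the regular sums.

A sum of nonzero values of $\Psi_{e,s}$ with more than $s$ distinct directions $h_i$ is regular, by the Vandermonde determinant. With at most $s$ directions, its length is at most $sp_e(F)$. This settles the binary maps.

For $V_{3,4}$, a nondegenerate sum is regular by Lemma 2.4, and a degenerate sum is covered by Lemma 3.1. □

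## 4. A Positivstellensatz for Sums of Powers

In this section, $F=\mathbb R(x_1,\dots,x_m)$ with $m\ge1$, and $F_v$ is the completion of $F$ at a valuation $v$ of rank one.

**Theorem 4.1.** *Let $n$ be arbitrary and $t$ even. A tensor $K$ is a regular s.o.p over $F$ if and only if it is a regular s.o.p over $F_v$ for every real valuation $v$ of rank one.*

*Proof.* Necessity is clear. For the converse, fix an ordering of $F$. It is not archimedean, and its convex valuation rings form a finite chain. The largest proper one defines a real valuation $v$ of rank one.

By Lemma 2.3, $c^tK=S+E$ over $F_v$, where $c\ne0$ and $S$ is an s.o.p. By approximation, there are $c\in F^\times$ and $S\in\Sigma(F)$ such that the entries of $R=c^tK-S-E$ have positive valuation. Then $\|R\|<1/8$ under the given ordering.

By compactness, finitely many such triples $(c_j,S_j,R_j)$ satisfy $\min\|R_j\|<1/8$ under every ordering. With the weights of Lemma 2.2,

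$$\Big(\sum\omega_jc_j^t\Big)K=\sum\omega_jS_j+\tfrac12E+\tfrac12\Big(E+2\sum\omega_jR_j\Big).$$

The right side is regular by (2.1). The scalar on the left is a nonzero sum of $t$-th powers, and so is its inverse. Hence $K$ is regular. □

The next lemma passes from prime divisors to all real valuations of rank one. The use of the Ax–Kochen–Ershov principle to compare valuations of a function field goes back to Kuhlmann and Prestel [14].

**Lemma 4.2.** *If a finite system of polynomial equations over $F$ is solvable in the completion at every real prime divisor, then it is solvable in $F_v$ for every real valuation $v$ of rank one.*

*Proof.* Let $v$ have valuation ring $O$, residue field $k$ and value group $\Gamma$. We may assume that $\Gamma$ is dense in $\mathbb R$ or equal to $\mathbb Z$. Fix $\pi\ne0$ with $v(\pi)>0$, and with $v(\pi)=1$ in the second case.

Let $\Lambda\subset O\setminus\{0\}$ be a finite set containing $\pi$. By resolution of singularities [9], there is a smooth projective model of $F$ whose local ring $A$ at the center of $v$ has the following property: each element of $\Lambda$ is a unit times a monomial in regular parameters $\pi_1,\dots,\pi_r$. If $\Gamma=\mathbb Z$, then $\pi$ is a unit times one parameter, which we call $\pi_1$.

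The residue field $\kappa_\Lambda$ of $A$ is a subfield of $k$, so it is real. Completing $A$ embeds $F$ in

$$L_\Lambda=\kappa_\Lambda((\pi_1))\cdots((\pi_r)).$$

The $\pi_r$-adic valuation restricts to a real prime divisor of $F$, and $L_\Lambda$ contains the completion there. So the system is solvable in $L_\Lambda$.

Give $L_\Lambda$ its Henselian valuation with residue field $\kappa_\Lambda$ and value group $\mathbb Z^r$, in which $\pi_1$ has the least positive value. Let $L^*$ be an ultraproduct of the $L_\Lambda$, for an ultrafilter containing all the sets $\{\Lambda:\Lambda\supset\Lambda_0\}$. The system is solvable in $L^*$.

The valuation of $L^*$ extends $v$. Indeed, an element of $\Lambda$ lies in $A$, and it is a unit there exactly when its value under $v$ is zero. The residue field satisfies $k\subset k^*$ and lies in an ultrapower of $k$, so $k$ is existentially closed in $k^*$.

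We show the same for $\Gamma\subset\Gamma^*$. If the exponent vector of $f\in\Lambda$ is divisible by an integer, then so is $v(f)$ in $\Gamma$. Hence $\Gamma^*/\Gamma$ is torsion free, and a finitely generated subgroup of $\Gamma^*$ has the form $H\oplus\mathbb Z^s$, where $H$ is its intersection with $\Gamma$. We must map it to $\Gamma$, fixing $H$ and preserving the signs of finitely many given nonzero elements.

- If $\Gamma$ is dense, this is a system of strict linear inequalities. It is solvable in the divisible hull of $\Gamma$ by Fourier–Motzkin elimination, and then in $\Gamma$ by density.
- If $\Gamma=\mathbb Z$, then $\Gamma$ is convex in $\Gamma^*$. The sign of an element outside $H$ depends only on its component in $\mathbb Z^s$. Choose an integer linear form on $\mathbb Z^s$ with the required signs, and multiply it by a large integer.

By Theorem 2.5(ii), the Henselization of $(F,v)$ is existentially closed in $L^*$. The system is therefore solvable in this Henselization, which lies in $F_v$. □

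**Theorem 4.3.** *Let $(n,t)$ be a Hilbert case, and let $K$ be a nondegenerate tensor polynomial. The following are equivalent:*

(i) *$f^tK$ is an s.o.p of polynomial vectors for some polynomial $f\neq0$;*

(ii) *the same holds with at most $C(m,n,t)$ terms;*

(iii) *$K$ is an s.o.p over the completion of $F$ at every real prime divisor.*

*Proof.* Theorem 3.5 gives (i)⇒(ii) after clearing denominators, and (ii)⇒(iii) is clear.

Assume (iii). The lengths of $K$ over these completions have a common bound $B$. This follows from Proposition 3.3 and the bound on $g$ in the proof of Theorem 3.5, together with diagonalization when $t=2$. Apply Lemma 4.2 to the system $K=\sum_{i\le B}h_i^t$. It shows that $K$ is an s.o.p over $F_v$ for every real valuation $v$ of rank one.

Each $F_v$ is a real field, so $K$ is regular there by Lemma 2.4. Now Theorem 4.1 gives (i). □

**Remark 4.4.** Let $m=1$, and suppose that $K$ is as in Theorem 4.3, with $K(a)\in\mathscr P^*$ for all real $a$. Then (iii) has to be tested only at infinity and at the real zeros of the determinant of the flattening. At any other point $a$, the tensor $K(a)$ is regular by Lemma 2.4, and a spanning representation lifts to $\mathbb R[[x-a]]$.

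Nondegeneracy cannot be dropped. The element $\rho=\sqrt{1+x^2}$ lies in every real completion of $\mathbb R(x)$, so the binary quartic $K=(1,\rho)^4+(1,-\rho)^4$ satisfies (iii). But the vectors in any representation of $K$ are zeros of $y_2^2-(1+x^2)y_1^2$, which has no nontrivial zero over $\mathbb R(x)$.

## 5. Sums of Powers outside the Hilbert Cases

If $(n,t)$ is not a Hilbert case, then either $n\ge3$ and $t\ge6$, or $n\ge4$ and $t=4$. In both situations, forms of degree $t/2$ can cut out a curve of genus one.

**Proposition 5.1.** *Suppose that $(n,t)$ is not a Hilbert case, and let $m\ge1$. For every $r$ there is an s.o.p $K_r$ of $r$ polynomial vectors such that no multiple $fK_r$, $0\ne f\in F=\mathbb R(x_1,\dots,x_m)$, is a sum of fewer than $r$ powers over $F$.*

*Proof.* Let $X\subset\mathbb P^{n-1}$ be a smooth plane cubic if $t\ge6$, and a smooth intersection of two quadrics in a $\mathbb P^3$ if $t=4$. Choose $X$ with infinitely many real points. It is cut out by forms of degree $t/2$. Let $p$ be the sum of their squares.

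Take real vectors $v_1,\dots,v_r$ representing distinct points of $X$. Let $\ell_j$ be the Lagrange polynomials with $\ell_j(i)=\delta_{ij}$ for $1\le i,j\le r$, and put

$$K_r=\sum_j\big(\ell_j(x_1)v_j\big)^t .$$

Suppose that $fK_r=\sum_{i\le r'}h_i^t$ with all $h_i\ne0$. Pairing with $p$ shows that every $h_i$ lies on $X$. A rational map from affine space to a curve of genus one is constant, so $h_i=f_iu_i$ with $f_i\in F$ and $u_i\in\mathbb R^n$.

Pairing with $\|y\|^t$ shows that $f$ is positive on a dense set. Hence $K_r(x)$ lies in the closed cone generated by the $u_i^t$ for a dense set of $x$, and so for all $x$. Taking $x_1=j$ gives $v_j^t=\sum\lambda_iu_i^t$ with $\lambda_i\ge0$. Pairing with $t$-th powers of linear forms vanishing at $v_j$ shows that some $u_i$ is proportional to $v_j$. Thus $r'\ge r$. □

The next construction forces the vectors of a representation to be irrational. Scheiderer [21] used conjugate points in a similar spirit for sums of squares over $\mathbb Q$.

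**Proposition 5.2.** *Suppose that $(n,t)$ is not a Hilbert case. There is a nondegenerate tensor polynomial $K$ in one variable that is an s.o.p over the completion at every real prime divisor, while no multiple $fK$, $0\ne f\in\mathbb R(x)$, is an s.o.p over $\mathbb R(x)$.*

*Proof.* For $(n_0,t_0)=(3,6)$ and $(4,4)$, we first exhibit a nonnegative form $p_0$ of degree $t_0$ in $n_0$ variables that is even in $y_1$. Its real projective zero set $Z$ will be finite, will not contain $(1,0,\dots,0)$, and will lie on no hypersurface of degree $t_0/2$.

For $(3,6)$, take Robinson's form (see [20])

$$p_0=\sum_iy_i^2\prod_{j\ne i}(y_i^2-y_j^2).$$

By Schur's inequality it is nonnegative, and its zeros are $(1,\pm1,\pm1)$ and the permutations of $(1,\pm1,0)$. This set is stable under sign changes. So if a nonzero cubic vanishes on it, then one of the form $y_1y_2y_3$ or $y_i\sum_j\lambda_jy_j^2$ does. Evaluation excludes both.

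For $(4,4)$, take the form of Lax and Lax [16],

$$p_0=\sum_{i=1}^5\prod_{j\ne i}(u_i-u_j)\quad\text{on }\mathbb R^5/\mathbb R(1,\dots,1),$$

with coordinates $y_1=u_1-u_2$ and $y_{j-1}=2u_j-u_1-u_2$ for $j=3,4,5$. For $u_1\ge\dots\ge u_5$, the sum of the first two terms, the third term, and the sum of the last two terms are each nonnegative. All three vanish only if $u_1=u_2$, $u_4=u_5$ and $u_3\in\{u_2,u_4\}$. So $Z$ consists of the ten points $e_i+e_j$.

Every quadric on this space has the form $\sum_{i<j}c_{ij}(u_i-u_j)^2$. Put $c_{ji}=c_{ij}$ and $d_i=\sum_{j\ne i}c_{ij}$. Vanishing on $Z$ means $2c_{ij}=d_i+d_j$. Summing over $j\ne i$ gives $d_i=-\sum_jd_j$, so all $d_i$ and all $c_{ij}$ are zero.

Now take $(n_0,t_0)$ with $n_0\le n$ and $t_0\le t$. Choose $(t-t_0)/2$ pairwise nonproportional real linear forms in $y_2,\dots,y_{n_0}$ that vanish nowhere on $Z$. Let $\ell$ be their product, and regard $p=p_0\ell^2$ as a form in $n$ variables.

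A form of degree $t/2$ that vanishes on the real zeros of $p$ is divisible by $\ell$. The quotient has degree $t_0/2$, and its coefficients with respect to the additional variables vanish on $Z$. So the quotient is zero. We can therefore choose a finite set $W\subset\mathbb R^n$ of zeros of $p$, stable under $y_1\mapsto-y_1$, that lies on no hypersurface of degree $t/2$. Put

$$K=\sum_{w\in W}(\rho w_1,w_2,\dots,w_n)^t,\qquad\rho=\sqrt{1+x^2}.$$

By the symmetry of $W$, the entries of $K$ are polynomials. It is nondegenerate by the choice of $W$. It is an s.o.p over every $\mathbb R((x-a))$ and over $\mathbb R((1/x))$, since these fields contain $\rho$.

Suppose that $fK=\sum h_i^t$ over $\mathbb R(x)$ with $f\ne0$. Pairing with the nonnegative form $p(y_1/\rho,y_2,\dots,y_n)$ shows that each $h_i$ is a zero of this form.

If $h_{i1}\ell(h_i)\ne0$, then $(h_{i1}/\rho:h_{i2}:\dots:h_{in_0})$ takes values in the finite set $Z$. It is thus constant on an interval. Its first coordinate and at least one other coordinate are nonzero, so $\rho$ would be rational.

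Hence the form $y_1\ell$, of degree at most $t/2$, vanishes at all the $h_i$. This contradicts the nondegeneracy of $fK$. □

Theorems 3.5 and 4.3 and the last two propositions give the complete classification.

**Theorem 5.3.** *For $n\ge1$ and even $t\ge2$, the following are equivalent.*

(i) *$t=2$, or $n\le2$, or $(n,t)=(3,4)$.*

(ii) *For every $m\ge1$, a nondegenerate tensor polynomial of order $t$ and dimension $n$ is an s.o.p over $\mathbb R(x_1,\dots,x_m)$ whenever it is an s.o.p over the completion at every real prime divisor.*

(iii) *For every $m\ge1$, the sums of powers of order $t$ and dimension $n$ over $\mathbb R(x_1,\dots,x_m)$ have bounded length.*

*The equivalence remains true if (ii) and (iii) are required only for $m=1$.*

## 6. Conclusions

We have determined the orders and dimensions for which sums of powers of tensor polynomials satisfy a local-global principle for nondegenerate tensors and a bound of Pfister's type. Both properties single out Hilbert's three cases.

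Several questions remain. The proof of Proposition 3.3 gives no explicit constant, and it would be interesting to find the best value of $C(1,2,4)$. We have not estimated the degree of the denominator in Theorem 4.3. That theorem applies to $f^2K$ for each given $f\neq0$, but for $t\ge4$ it does not say when some square multiplier succeeds. Outside the Hilbert cases, Theorem 4.1 characterizes only the regular sums.
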